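\documentclass[journal,onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm,mathtools,bm,booktabs}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{corollary}{\textbf{Corollary}}
\theoremstyle{remark}
\newtheorem{remark}{\textbf{Remark}}

\newcommand{\E}{\mathbb{E}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\bA}{\bm{A}}
\newcommand{\bS}{\bm{\Sigma}}
\newcommand{\bM}{\bm{M}}
\newcommand{\bg}{\bm{g}}
\newcommand{\bx}{\bm{x}}
\newcommand{\bz}{\bm{z}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bphi}{\bm{\phi}}
\newcommand{\bth}{\bm{\theta}}
\newcommand{\ths}{\bm{\theta}^{\star}}
\newcommand{\thbar}{\overline{\bm{\theta}}_T}
\newcommand{\Del}{\bm{\Delta}}
\newcommand{\Delbar}{\overline{\bm{\Delta}}_T}

\begin{document}

\title{A short proof of the high-probability error bound for averaged TD learning with linear function approximation}
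\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Li, Wu, Chi, Ma, Rinaldo and Wei proved a high-probability error bound for temporal difference (TD) learning with linear function approximation and Polyak--Ruppert averaging, given independent on-policy samples. We give a short, self-contained proof of their theorem. The error of the current iterate and the accumulated noise are placed in one quadratic potential. Its $p$-th moment obeys a one-step recursion, and Markov's inequality finishes the proof. No martingale concentration inequality, truncation, union bound or product of random matrices is used. The argument also strengthens the theorem: the lower bound on the sample size is dropped, the condition number of the feature covariance disappears from the stepsize and from the error bound, and the logarithms involve only the confidence level.
\end{abstract}

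\begin{IEEEkeywords}
policy evaluation, temporal difference learning, Polyak--Ruppert averaging, potential function, high-probability bounds
\end{IEEEkeywords}

\section{Introduction}

Estimating the value function of a fixed policy from sampled transitions is a basic task in reinforcement learning. For large state spaces, the standard method is temporal difference (TD) learning \cite{sutton} with linear function approximation \cite{tvr}, often followed by Polyak--Ruppert averaging \cite{pj}. The main theorem of Li, Wu, Chi, Ma, Rinaldo and Wei \cite[Theorem~1]{li} bounds the error of this estimator with high probability. Its leading term matches their minimax lower bound in the sample size, the feature map and the size of the target coefficients.

\paragraph{Where the difficulty lies}
The noise in a TD update grows with the iterate, and the iterate is driven by the noise. The high-probability analyses of unprojected averaged TD that we know resolve this in two stages. They first bound the individual iterates, and then insert that bound into a martingale concentration inequality for the average. In \cite{li}, the first stage takes two inductions built on a truncated matrix Freedman inequality. The second splits the averaged noise into three sums, each needing its own concentration estimate. We show that one recursion can replace both stages.

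\subsection{Our main contributions}

\begin{itemize}
\item We prove \cite[Theorem~1]{li} by tracking one scalar potential. The proof consists of Section~\ref{sec:proof} and two lemmas of a few lines each. It relies on nothing beyond the inequalities of Cauchy--Schwarz, Minkowski and Markov and elementary calculus. Table~\ref{tab:compare} compares its ingredients with those of the closest earlier proofs.

\item The same proof gives a stronger statement, with explicit constants (Theorem~\ref{thm:main}). It holds for every sample size, every initial point, and every stepsize up to order $(1-\gamma)/\log(e/\delta)$, where $\gamma$ is the discount factor and $\delta$ the failure probability. The original bound follows by substitution (Corollary~\ref{cor:original}).
\end{itemize}
The minimax lower bound and the off-policy theorem in \cite{li} are separate results, and we do not reprove them.

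\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.8}
\begin{tabular}{c|c|c|c}
\toprule
paper & stepsize & control of the individual iterates & concentration tool \\
\midrule
\cite{li} & $\eta\lesssim\frac{1-\gamma}{\kappa\log(dT/\delta)}$ & two inductions, truncation, union bounds & matrix Freedman and Bernstein \\ \hline
\cite{samsonov} & $\eta\lesssim\frac{1-\gamma}{\log(T/\delta)}$ & random matrix products, then last-iterate moments & martingale Rosenthal \\ \hline
\textbf{This work} & $\eta\lesssim\frac{1-\gamma}{\log(e/\delta)}$ & no separate step & Markov \\
\bottomrule
\end{tabular}
\caption{High-probability analyses of unprojected averaged TD with a constant stepsize. Here $T$ is the sample size, $d$ the feature dimension, and $\kappa$ the condition number of the feature covariance.}
\label{tab:compare}
\end{table}

\subsection{Other related works}

\paragraph{Mean-square guarantees}
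Finite-time mean-square bounds for linear TD appear in \cite{brs,sy}, and Mitra \cite{mitra} gave a simplified analysis for Markovian data. For independent samples, Kobeissi and Berthier \cite{kb} recently obtained a mean-square error of order $1/T$ that does not involve the smallest eigenvalue of the feature covariance. Mean-square bounds alone do not give a logarithmic dependence on $1/\delta$.

\paragraph{High-probability guarantees}
Averaged linear stochastic approximation is treated in \cite{mou,durmus}. Apart from \cite{li}, the closest work is that of Samsonov, Tiapkin, Naumov and Moulines \cite{samsonov}, discussed in Section~\ref{sec:result}. Wu et al.\ \cite{wu} derive refined error bounds and Berry--Esseen bounds for averaged TD. Khodadadian and Zubeldia \cite{kz} turn an assumed high-probability bound on all iterates into a bound on their average. Bounds on the iterates have been proved by bootstrapping \cite{cmz} and by an elementary induction over good events \cite{chandak}. Lee and Orabona \cite{lo} treat Markovian data with decaying stepsizes, first proving by induction that the iterates stay bounded.

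\paragraph{Ideas we borrow}
The summation identity in Step~1 of the proof is standard \cite{mou,durmus,samsonov}. Comparing the drift and the variance of a TD update in the covariance norm goes back to \cite{tvr,brs}. That a stepsize of order $(1-\gamma)/p$ keeps $p$-th moments stable was shown in \cite{samsonov}. Lemma~\ref{lem:step} is a variant of the uniform smoothness inequalities used in \cite{pinelis,hntw}, and its proof is the usual calculation behind Bernstein's inequality. Deterministic time-varying weights appear in the high-probability analysis of stochastic gradient methods in \cite{liu}. What we have not seen elsewhere is the joint potential \eqref{eq:potential}, which removes the need to control the iterates first.

\subsection{Notation}

We write $\|\cdot\|_2$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\|\bx\|_{\bS}=(\bx^\top\bS\bx)^{1/2}$ for a positive definite matrix $\bS$. Logarithms are natural. The symbols $\lesssim$ and $\gtrsim$ hide universal constants.

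\section{Problem formulation}

\subsection{Model and settings}

We work in the on-policy setting of \cite{li}. A fixed policy in a discounted Markov decision process induces a transition kernel $P$ on a finite state space $\mathcal S$ and a reward function $r:\mathcal S\to[0,1]$. Let $\mu$ be the stationary distribution of $P$, and let $\gamma\in(0,1)$ be the discount factor. The data are independent pairs
\[
(s_t,s_t'),\qquad s_t\sim\mu,\quad s_t'\sim P(\cdot\mid s_t),\qquad t=0,1,2,\dots
\]
By stationarity, $s_t'$ also has law $\mu$.

\subsection{Policy evaluation with linear approximation}

The value of a state $s$ is approximated by $\bphi(s)^\top\bth$. The features $\bphi(s)\in\real^d$ satisfy $\|\bphi(s)\|_2\le1$, and the matrix
\[
\bS\coloneqq\E\big[\bphi(s_t)\bphi(s_t)^\top\big]
\]
is invertible. The target is the solution $\ths$ of the projected Bellman equation, which reads $\bA\ths=\bm b$ with
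\[
\bA\coloneqq\E\big[\bphi(s_t)\big(\bphi(s_t)-\gamma\bphi(s_t')\big)^\top\big],\qquad
\bm b\coloneqq\E\big[r(s_t)\bphi(s_t)\big].
\]
The matrix $\bA$ is invertible by \eqref{eq:coercive} below. Our bounds involve
\[
\lambda\coloneqq\lambda_{\min}(\bS)=\|\bS^{-1}\|^{-1},\qquad
L\coloneqq\max_{s}\bphi(s)^\top\bS^{-1}\bphi(s),\qquad
\sigma\coloneqq\|\ths\|_{\bS}+1 .
\]
The condition number $\kappa\coloneqq\|\bS\|/\lambda\ge1$ is needed only for comparison with \cite{li}.

\section{On-policy evaluation with TD learning}

\subsection{The TD learning algorithm}

Given a deterministic initial point $\bth_0$ and a stepsize $\eta>0$, TD learning computes
\begin{equation}\label{eq:td}
\zeta_t\coloneqq r(s_t)+\gamma\bphi(s_t')^\top\bth_t-\bphi(s_t)^\top\bth_t,\qquad
\bg_t\coloneqq\zeta_t\,\bphi(s_t),\qquad
\bth_{t+1}=\bth_t+\eta\bg_t .
\end{equation}
The scalar $\zeta_t$ is the temporal difference error. The averaged estimator is $\thbar\coloneqq\frac1T\sum_{t=1}^T\bth_t$.

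\subsection{Sample complexity of TD learning}\label{sec:result}

\begin{theorem}\label{thm:main}
Let $p\ge1$ be real and let $0<\eta\le\frac{1-\gamma}{160p}$. For every $T\ge1$ and every $\bth_0\in\real^d$, with probability at least $1-e^{-p}$,
\begin{equation}\label{eq:main}
\|\thbar-\ths\|_{\bS}\le
65\sigma\sqrt{\frac{Lp}{(1-\gamma)^2T}}
+\frac{65\sigma}{\lambda T}\sqrt{\frac{p}{\eta(1-\gamma)^3}}
+\frac{7\|\bth_0-\ths\|_2}{\eta(1-\gamma)\sqrt\lambda\,T}.
\end{equation}
\end{theorem}

\paragraph{Proof sketch and technical novelty}
Summing the updates expresses the averaged error through a noise martingale $\bM_T$ and the last error $\Del_T=\bth_T-\ths$. The conditional variance of an increment of $\bM_t$ is at most a constant plus a multiple of $\|\Del_t\|_{\bS}^2$. The mean TD update lowers $\|\Del_t\|_2^2$ by a multiple of the same quantity. In the sum $w_t\|\Del_t\|_2^2+\|\bM_t\|_2^2$, with $w_t\ge L$, the decrease therefore pays for the iterate-dependent variance, however large the iterate is. Lemma~\ref{lem:step} carries this second-moment calculation over to the $p$-th moment of the sum, at the price of a factor of order $p$ in the variance.

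The remaining noise costs a multiple of $\sum_t w_t$, while controlling the last error calls for $w_T=1/\lambda$. So we keep $w_t$ near $L$ and let it rise to $1/\lambda$ at the end, at a speed that the contraction of TD can absorb. The level $L$, the final rise and the initial error produce the three terms of \eqref{eq:main}.

Theorem~\ref{thm:main} has two immediate consequences, proved in Appendix~\ref{app:cor}. The first is the theorem of Li et al., without their hypothesis that $T$ be large.

\begin{corollary}[Theorem~1 of \cite{li}]\label{cor:original}
Let $\delta\in(0,1)$, with $\delta\le1/2$ if $d=1$. Let $T\ge1$, $\bth_0=\bm0$ and $0<\eta\le\frac{1-\gamma}{320\,\kappa\log(dT/\delta)}$. With probability at least $1-\delta$,
\begin{equation}\label{eq:original}
\|\thbar-\ths\|_{\bS}\le92\Bigg\{
\sigma\sqrt{\frac{L\log(d/\delta)}{T(1-\gamma)^2}}
+\frac{\|\bS^{-1}\|}{T}\Bigg[\sigma\sqrt{\frac{\kappa\log(dT/\delta)}{\eta(1-\gamma)^3}}+\frac{\|\ths\|_{\bS}}{\eta(1-\gamma)}\Bigg]\Bigg\}.
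\end{equation}
With $2d$ in place of $d$ inside the logarithms, the statement holds for all $d\ge1$ and all $\delta\in(0,1)$.
\end{corollary}

\begin{remark}\label{rem:corner}
The factor $2$ matters only when $d=1$ and $\delta>1/2$. The proof in \cite{li} also arrives at $\log(2d/\delta)$ and $\log(2dT/\delta)$. The printed statement omits the $2$, and read literally it fails for $d=T=1$ and $\delta\uparrow1$; see Appendix~\ref{app:corner}.
\end{remark}

\begin{corollary}[Sample complexity of TD learning]\label{cor:complexity}
Let $\delta\in(0,1)$, $\varepsilon>0$, $\bth_0=\bm0$ and $\eta=\frac{1-\gamma}{160\log(e/\delta)}$. Then $\|\thbar-\ths\|_{\bS}\le\varepsilon$ with probability at least $1-\delta$ whenever
\begin{equation}\label{eq:complexity}
T\ge\frac{130^2\log(e/\delta)}{(1-\gamma)^2}\max\Big\{\frac{L\sigma^2}{\varepsilon^2},\ \frac{\sigma}{\lambda\varepsilon}\Big\}.
\end{equation}
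\end{corollary}

\paragraph{Comparisons to prior literature}
The first term of \eqref{eq:complexity} dominates once $\varepsilon\le\sigma L\lambda$. It is the sample complexity found in \cite{li}, now reached with a stepsize that does not depend on the features. Samsonov et al.\ \cite{samsonov} already allow such a stepsize, for a tail average. However, the leading term of their Theorem~2, applied to TD, carries a factor of order at least $1+\sqrt{\eta p/((1-\gamma)\lambda)}$. At the largest admissible stepsize this is about $\lambda^{-1/2}$. No such factor appears in \eqref{eq:main}, because the iterate-dependent variance is cancelled in the $\bS$-norm and is never estimated through the Euclidean error.

\section{Proof of Theorem~\ref{thm:main} (TD learning)}\label{sec:proof}

Put $\Del_t\coloneqq\bth_t-\ths$ and $\Delbar\coloneqq\thbar-\ths$. Let $\E_t$ denote expectation conditional on the samples with index smaller than $t$. These samples determine $\bth_t$, so
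\begin{equation}\label{eq:mean}
\E_t\bg_t=\bm b-\bA\bth_t=-\bA\Del_t .
\end{equation}
We need the following standard facts about TD.

\begin{lemma}\label{lem:facts}
We have $1\le L\le1/\lambda$ and $\|\bA\|\le2$. For all $\bx\in\real^d$ and $t\ge0$,
\begin{align}
\bx^\top\bA\bx&\ge(1-\gamma)\|\bx\|_{\bS}^2, &
\|\bS^{-1/2}\bA\bx\|_2&\ge(1-\gamma)\|\bx\|_{\bS},\label{eq:coercive}\\
\E_t\zeta_t^2&\le8\big(\sigma^2+\|\Del_t\|_{\bS}^2\big), &
\zeta_t^2&\le8\big(\sigma^2/\lambda+\|\Del_t\|_2^2\big).\label{eq:zeta}
\end{align}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:facts}.
\end{proof}

\paragraph{Step 1: summing the updates}
Define
\[
\bM_t\coloneqq\eta\sum_{i=0}^{t-1}\bS^{-1/2}(\bg_i-\E_i\bg_i),\qquad\bM_0=\bm0 .
\]
By \eqref{eq:td} and \eqref{eq:mean}, $\bS^{1/2}\bM_T=\Del_T-\Del_0+\eta\bA\sum_{t=0}^{T-1}\Del_t$. Since $\sum_{t=0}^{T-1}\Del_t=T\Delbar+\Del_0-\Del_T$, this rearranges to
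\[
\eta T\bA\Delbar=\bS^{1/2}\bM_T+(\bm I-\eta\bA)(\Del_0-\Del_T).
\]
Multiply by $\bS^{-1/2}$, and use \eqref{eq:coercive} and $\|\bm I-\eta\bA\|\le2$, to obtain
\begin{equation}\label{eq:reduction}
\eta(1-\gamma)T\,\|\Delbar\|_{\bS}\le\|\bM_T\|_2+\frac{2\|\Del_T\|_2}{\sqrt\lambda}+\frac{2\|\Del_0\|_2}{\sqrt\lambda}.
\end{equation}

\paragraph{Step 2: the potential}
Let $h\coloneqq\eta(1-\gamma)\lambda\in(0,1)$ and $R\coloneqq360p^2\eta^2\sigma^2/\lambda^2$. For $0\le t\le T$, set
\begin{equation}\label{eq:potential}
W_t\coloneqq w_t\|\Del_t\|_2^2+\|\bM_t\|_2^2+R,\qquad
w_t\coloneqq L+\Big(\frac1\lambda-L\Big)(1-h)^{T-t}.
\end{equation}
Because $L\le1/\lambda$, the weights satisfy
\begin{equation}\label{eq:weights}
L\le w_t\le w_T=\frac1\lambda,\qquad
(1-h)w_{t+1}\le w_t,\qquad
\sum_{t=1}^Tw_t\le LT+\frac1{\lambda h}.
\end{equation}
In particular, the first two terms on the right of \eqref{eq:reduction} sum to at most $3\sqrt{W_T}$.

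\paragraph{Step 3: a recursive relation}
The constant $R$ makes every increment small relative to the potential. This is the hypothesis of the next lemma, which bounds a $p$-th moment using only the first two moments of the increment.

\begin{lemma}\label{lem:step}
Let $p\ge1$, $R>0$ and $\bz\in\real^n$. If a random vector $\bv\in\real^n$ satisfies $9p^2\|\bv\|_2^2\le\|\bz\|_2^2+R$ almost surely, then
\[
\Big(\E\big[(\|\bz+\bv\|_2^2+R)^p\big]\Big)^{1/p}\le\|\bz\|_2^2+R+2\bz^\top\E\bv+10p\,\E\|\bv\|_2^2 .
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:step}.
\end{proof}

Fix $t<T$ and write $w=w_{t+1}$. We apply the lemma under $\E_t$ to
\[
\bz=\begin{bmatrix}\sqrt w\,\Del_t\\ \bM_t\end{bmatrix},\qquad
\bv=\eta\begin{bmatrix}\sqrt w\,\bg_t\\ \bS^{-1/2}(\bg_t-\E_t\bg_t)\end{bmatrix},
\qquad\text{for which}\quad\|\bz+\bv\|_2^2+R=W_{t+1}.
\]
Since $L\le w$, both $\sqrt w\,\bg_t$ and $\bS^{-1/2}\bg_t$ have norm at most $\sqrt w\,|\zeta_t|$. Centering a random vector does not increase its second moment, and at most doubles an almost sure bound on its norm. Hence \eqref{eq:zeta} gives
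\[
\E_t\|\bv\|_2^2\le16\eta^2w\big(\sigma^2+\|\Del_t\|_{\bS}^2\big),\qquad
\|\bv\|_2^2\le40\eta^2w\big(\sigma^2/\lambda+\|\Del_t\|_2^2\big).
\]
As $w\le1/\lambda$ and $360p^2\eta^2\le1$, the second bound yields $9p^2\|\bv\|_2^2\le R+w\|\Del_t\|_2^2\le R+\|\bz\|_2^2$, so the lemma applies. By \eqref{eq:mean} and \eqref{eq:coercive},
\[
\bz^\top\E_t\bv=-\eta w\,\Del_t^\top\bA\Del_t\le-\eta(1-\gamma)w\|\Del_t\|_{\bS}^2 .
\]
Therefore
\begin{align}
\big(\E_tW_{t+1}^p\big)^{1/p}
&\le w\|\Del_t\|_2^2+\|\bM_t\|_2^2+R-\eta w\big[2(1-\gamma)-160p\eta\big]\|\Del_t\|_{\bS}^2+160p\eta^2\sigma^2w\nonumber\\
&\le(1-h)w\|\Del_t\|_2^2+\|\bM_t\|_2^2+R+160p\eta^2\sigma^2w\nonumber\\
&\le W_t+160p\eta^2\sigma^2w_{t+1}.\label{eq:recursion}
\end{align}
The second line uses $160p\eta\le1-\gamma$ and $\|\Del_t\|_{\bS}^2\ge\lambda\|\Del_t\|_2^2$. The third uses \eqref{eq:weights}.

\paragraph{Step 4: controlling $\|\Delbar\|_{\bS}$}
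Raise \eqref{eq:recursion} to the power $p$ and take expectations. Minkowski's inequality gives
\[
(\E W_{t+1}^p)^{1/p}\le(\E W_t^p)^{1/p}+160p\eta^2\sigma^2w_{t+1}.
\]
Sum over $t<T$. Using \eqref{eq:weights}, $W_0\le\|\Del_0\|_2^2/\lambda+R$ and $R\le3p\eta\sigma^2/\lambda^2$, we find
\[
(\E W_T^p)^{1/p}\le K\coloneqq160p\eta^2\sigma^2LT+\frac{163p\eta\sigma^2}{(1-\gamma)\lambda^2}+\frac{\|\Del_0\|_2^2}{\lambda}.
\]
By Markov's inequality, $W_T\le eK$ with probability at least $1-e^{-p}$. On this event, since $3\sqrt e<5$ and $\sqrt{163}<13$, the bound \eqref{eq:reduction} becomes
\[
\eta(1-\gamma)T\,\|\Delbar\|_{\bS}\le5\sqrt K+\frac{2\|\Del_0\|_2}{\sqrt\lambda}
\le65\eta\sigma\sqrt{pLT}+\frac{65\sigma}{\lambda}\sqrt{\frac{p\eta}{1-\gamma}}+\frac{7\|\Del_0\|_2}{\sqrt\lambda}.
\]
Dividing by $\eta(1-\gamma)T$ gives \eqref{eq:main}.\hfill$\square$

\section{Discussion}

The high-probability bound for averaged TD follows from a second-moment calculation, once the iterate and the noise martingale are treated as one vector. Three questions are left untouched. The gap of $1/(1-\gamma)$ between the sample complexity and the lower bound of \cite{li} remains. The lower-order terms of \eqref{eq:main} depend on $\lambda$, and the mean-square result of \cite{kb} suggests that this dependence may be avoidable. Finally, independence enters through \eqref{eq:mean} and the first bound in \eqref{eq:zeta}, so Markovian data would need a further argument.

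\appendices

\section{Preliminary facts}\label{app:facts}

\begin{proof}[Proof of Lemma~\ref{lem:facts}]
The mean of $\bphi(s)^\top\bS^{-1}\bphi(s)$ under $\mu$ is $\operatorname{tr}(\bS^{-1}\bS)=d$, so $L\ge1$. The bounds $L\le1/\lambda$ and $\|\bA\|\le2$ follow from $\|\bphi(s)\|_2\le1$. In particular, $\lambda\le1$.

Since $s_t$ and $s_t'$ both have law $\mu$, the variables $\bphi(s_t)^\top\bx$ and $\bphi(s_t')^\top\bx$ both have second moment $\|\bx\|_{\bS}^2$. Two applications of Cauchy--Schwarz give
\[
\|\bx\|_{\bS}\,\|\bS^{-1/2}\bA\bx\|_2\ge\bx^\top\bA\bx
=\|\bx\|_{\bS}^2-\gamma\,\E\big[(\bphi(s_t)^\top\bx)(\bphi(s_t')^\top\bx)\big]\ge(1-\gamma)\|\bx\|_{\bS}^2,
\]
which proves \eqref{eq:coercive}. The triangle inequality, applied to the definition of $\zeta_t$ in mean square and then pointwise, gives
\[
(\E_t\zeta_t^2)^{1/2}\le1+2\|\bth_t\|_{\bS}\le2\big(\sigma+\|\Del_t\|_{\bS}\big),\qquad
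|\zeta_t|\le1+2\|\bth_t\|_2\le2\big(\sigma/\sqrt\lambda+\|\Del_t\|_2\big).
\]
The last step uses $\|\ths\|_2\le\|\ths\|_{\bS}/\sqrt\lambda$ and $\lambda\le1$. Squaring yields \eqref{eq:zeta}.
\end{proof}

\section{Proofs of auxiliary lemmas and claims}

\subsection{Proof of Lemma~\ref{lem:step}}\label{app:step}

Put $U=\|\bz\|_2^2+R$ and $X=(2\bz^\top\bv+\|\bv\|_2^2)/U$, so that $\|\bz+\bv\|_2^2+R=U(1+X)>0$. Both $\|\bz\|_2$ and $\|\bv\|_2$ are at most $\sqrt U$, whence
\[
|X|\le3\|\bv\|_2/\sqrt U\le1/p .
\]
As $e^y\le1+y+y^2$ for $|y|\le1$, we get $(1+X)^p\le e^{pX}\le1+p(X+pX^2)$. By concavity, $m^{1/p}\le1+(m-1)/p$ for $m>0$. Taking $m=\E(1+X)^p$ gives
\[
U\big(\E(1+X)^p\big)^{1/p}\le U+U\,\E X+pU\,\E X^2\le U+2\bz^\top\E\bv+(1+9p)\,\E\|\bv\|_2^2 ,
\]
and $1+9p\le10p$.\hfill$\square$

\subsection{Proofs of Corollaries~\ref{cor:original} and~\ref{cor:complexity}}\label{app:cor}

For Corollary~\ref{cor:original}, take $p=2\log(d/\delta)$. Since $d/\delta\ge2$, we have $p\ge1$. Also $e^{-p}\le\delta$ and $p\le2\kappa\log(dT/\delta)$. The last inequality shows that $\eta\le(1-\gamma)/(160p)$, and it bounds $p$ in the second term of \eqref{eq:main}. In the third term, use $\|\ths\|_2\le\|\ths\|_{\bS}/\sqrt\lambda$. As $65\sqrt2<92$, this gives \eqref{eq:original}. The version with $2d$ follows on replacing $\delta$ by $\delta/2$.

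For Corollary~\ref{cor:complexity}, take $p=\log(e/\delta)$. Since $65\sqrt{160}+7\cdot160<2000$, the right side of \eqref{eq:main} is at most
\[
65\sigma\sqrt{\frac{Lp}{(1-\gamma)^2T}}+\frac{2000\,\sigma p}{(1-\gamma)^2\lambda T}.
\]
Under \eqref{eq:complexity}, each term is at most $\varepsilon/2$.\hfill$\square$

\subsection{The example for Remark~\ref{rem:corner}}\label{app:corner}

Take a single state with $\phi=r=1$, $\gamma=1/2$, $T=1$ and $\theta_0=0$. Then $\theta^\star=2$ and $\overline\theta_1=\eta$. The hypotheses printed in \cite[Theorem~1]{li} become
\[
\eta<\frac{c_0}{2\log(1/\delta)}\qquad\text{and}\qquad\eta\ge18c_1\log^2(6/\delta),
\]
where $c_0,c_1>0$ are universal constants. Both hold for $\eta=c_0/(4\log(1/\delta))$ when $\delta$ is close to $1$. As $\delta\uparrow1$, the deterministic error $|\eta-2|$ diverges, while the expression in braces in \eqref{eq:original} tends to $0$. So the logarithms must be kept away from zero, as they are in Corollary~\ref{cor:original}.

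\end{document}
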